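# Technical note: Exact regret exponents of the Kiefer-Wolfowitz algorithm without second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regret of the Kiefer-Wolfowitz stochastic approximation (KWSA) algorithm on strongly convex objectives in $d\ge2$ variables whose gradient is only Hölder continuous with exponent $\nu\in[0,1)$. The case $\nu=0$ allows kinks. For power-law step sizes and difference widths we prove upper and lower bounds with matching exponents. The best tuning has $T$-period regret of order $T^{(3-\nu)/4}$ with forward differences and, up to a factor $\log^2T$, of order $T^{(5-\nu)/(7+\nu)}$ with central differences. Both rates improve polynomially on the bias-variance bound $T^{1/(1+\nu)}$, because observation noise averages out part of the finite-difference bias. The two difference schemes have the same optimal order of regret on smooth problems, but are separated for every $\nu<1$. For $\nu=0$ the lower bounds already hold for a firm selling one good in two pack sizes.

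**KEYWORDS**: dynamic pricing and learning, finite differences, Kiefer-Wolfowitz algorithm, nonsmooth optimization, regularization by noise

## 1 | INTRODUCTION

A firm that does not know its demand can improve its prices by a simple routine: change one price at a time, record the change in revenue, and move all prices a little in the direction that looks better. This is the algorithm of Kiefer and Wolfowitz (1952). Hong, Li, and Luo (2020) show that its regret is $O(\sqrt T)$ when the expected revenue is strongly concave and twice continuously differentiable. They use forward differences, because central differences do not improve this order (see their Remark 5).

A revenue function need not be that smooth. It has a kink, for example, when some customers buy whichever of two equivalent offers is cheaper. What is the regret of the same algorithm then, and is it still immaterial which difference is used?

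The usual analysis suggests an answer. With step size $a_n$, width $c_n$ and a $\nu$-Hölder gradient, either difference has worst-case bias of order $c_n^\nu$. The loss per iteration is then bounded by a multiple of $a_n/c_n^2+c_n^{2\nu}$, which gives regret $T^{1/(1+\nu)}$ at best, for both schemes. In this note we show that this exponent is not the true one for any $\nu<1$. The growth exponents are as follows.

| | General $\nu$ | $\nu=0$ | $\nu=1/2$ | $\nu\to1$ |
|---|---|---|---|---|
| Tuning of Hong et al., either scheme | $1-\nu/2$ | $1$ | $3/4$ | $1/2$ |
| Best bias-variance upper bound | $1/(1+\nu)$ | $1$ | $2/3$ | $1/2$ |
| **Best tuning, forward differences** | $(3-\nu)/4$ | $3/4$ | $5/8$ | $1/2$ |
| **Best tuning, central differences** | $(5-\nu)/(7+\nu)$ | $5/7$ | $3/5$ | $1/2$ |

The intuition is that the bias is large only near a ridge of the objective. A narrow width amplifies the observation noise, which scatters the iterates across the ridge. What matters is then the bias averaged over the scatter. This average is of first order in $c_n$ for forward differences and of second order for central differences, although the objective is not twice differentiable.

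Two streams of literature are relevant. The first concerns rates for the KWSA algorithm. Fabian (1967), Cope (2009) and Hong et al. (2020) treat smooth objectives. Rásonyi and Tikosi (2020) allow discontinuous sample functions but require their mean to have a Lipschitz gradient. Law, Walton, and Yang (2022) obtain fast rates under a sharpness condition. Hu, Prashanth, György, and Szepesvári (2016) study what can be achieved from bias and variance bounds alone. We know of no earlier regret bound for the unmodified algorithm that improves on the bias-variance bound in our setting, and of no matching lower bound.

The second stream handles nonsmoothness by changing the algorithm. That coordinate differences can mislead at kinks is a classical observation, and the classical remedy is to randomize the evaluation points (Gupal, 1977; Ermoliev, Norkin, & Wets, 1995). Up to logarithms, randomization gives regret $T^{2/3}$ on strongly convex Lipschitz objectives (Agarwal, Dekel, & Xiao, 2010), and more elaborate methods give $\sqrt T$ (Agarwal, Foster, Hsu, Kakade, & Rakhlin, 2013; Lattimore & György, 2023). Our subject is the KWSA algorithm itself, and our lower bounds show that no power-law tuning lets it match those methods.

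Our proofs use the perturbed test function, or Poisson equation, method (Benveniste, Métivier, & Priouret, 1990; Kushner & Yin, 2003). Using noise to remove an irregular drift goes back to Zvonkin (1974), and Kleinberg, Li, and Yuan (2018) interpret the noise of stochastic gradient descent as a convolution of the objective. The new ingredient is a set of test functions that gives the exact size of the averaged bias without any assumption on the shape of the singular set.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 applies them to pricing, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 | THE KWSA ALGORITHM AND ITS FINITE-TIME REGRET

We minimize $f(x)=\mathrm E[F(x,\xi)]$ over a compact convex set $\Omega\subset\mathbb R^d$. Each evaluation of $F$ takes one period and uses an independent copy of $\xi$. The tuning is

$$a_n=\gamma n^{-\alpha},\qquad c_n=\delta n^{-\beta},\qquad \gamma,\delta>0,\quad 0<2\beta<\alpha\le1. \tag{1}$$

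This range contains every power law with $c_n\to0$, $\sum a_n=\infty$ and $\sum a_n^2/c_n^2<\infty$.

> **ALGORITHM 1** (KWSA of order $j\in\{1,2\}$). Start from $x_1\in\Omega$ and repeat for $n=1,2,\dots$
>
> **Step 1.** For $i=1,\dots,d$, compute
> $$G_{n,i}=\frac{F(x_n+c_ne_i,\xi_{n,i})-F(x_n,\xi_{n,0})}{c_n}\quad\text{if }j=1\text{ (forward)},$$
> $$G_{n,i}=\frac{F(x_n+c_ne_i,\xi_{n,i})-F(x_n-c_ne_i,\xi_{n,-i})}{2c_n}\quad\text{if }j=2\text{ (central)}.$$
>
> **Step 2.** Set $x_{n+1}=\Pi(x_n-a_nG_n)$, where $\Pi$ is the Euclidean projection onto $\Omega$.

Let $x^*$ be the minimizer. The regret $R(T)$ is the expected sum of $f-f(x^*)$ over the first $T$ evaluated points. These points lie in the set $\Omega^+$ of points within distance $\delta$ of $\Omega$. We write $\nabla f(x)$ for any subgradient.

**Assumption 1** On $\Omega^+$, the moment $\mathrm E|F(x,\xi)|^3$ is bounded, and $v(x)=\operatorname{Var}F(x,\xi)$ is Lipschitz and at least $\sigma^2>0$.

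**Assumption 2** The function $f$ is defined on $\mathbb R^d$, and $f-\frac B2\|\cdot\|^2$ is convex for some $B>0$.

**Assumption 3** For some $\nu\in[0,1)$ and $L<\infty$, and all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|\le L(\|x-x'\|^\nu+\|x-x'\|),\qquad\text{where }0^0=1.$$

**Assumption 4** The point $x^*$ is interior to $\Omega$.

In proofs we take $x^*=0$ and $f(0)=0$, so that $f\ge\frac B2\|x\|^2$. The letter $C$ denotes positive constants that depend only on the problem and the tuning.

We usually drop the index $n$, and define

$$\tau=\frac a{c^2},\qquad \ell=\tau^{1/(1+\nu)},\qquad s=\ell^\nu,\qquad b=\frac c\ell,\qquad \eta=c^\nu\min(1,b)^{j-\nu}.$$

One may think of $\ell$ as the width of the scatter and of $\eta$ as the averaged bias. Notice that $\tau=s\ell\to0$, and that $\eta=sb^j$ when $b\le1$. The sum $\tau+\eta^2$ is of exact order $n^{-\kappa}$, where

$$\kappa=\min\Big\{\alpha-2\beta,\ \ 2\nu\beta+\frac{2(j-\nu)}{1+\nu}\big((3+\nu)\beta-\alpha\big)^+\Big\}. \tag{2}$$

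The first entry decreases in $\beta$, the second is nondecreasing in $\beta$, and both are homogeneous in $(\alpha,\beta)$. Hence $\kappa$ is largest when $\alpha=1$ and the entries agree, that is, when

$$\alpha=1,\qquad 2\beta=1-\kappa=\begin{cases}(3-\nu)/4,&j=1,\\ (5-\nu)/(7+\nu),&j=2.\end{cases} \tag{3}$$

In particular, $\kappa<1/2$ for every tuning.

Given $x_n=x$, the mean $g(x)$ of $G_n$ is the corresponding finite difference of $f$, and $\|g-\nabla f\|\le Cc^\nu$. Its covariance is $\Sigma(x)/c^2$, where

$$\Sigma(x)=\begin{cases}\operatorname{diag}\big(v(x+ce_i)\big)+v(x)\mathbf 1\mathbf 1^{\mathrm T},&j=1,\\ \frac14\operatorname{diag}\big(v(x+ce_i)+v(x-ce_i)\big),&j=2.\end{cases}$$

Thus $\frac{\sigma^2}2I\preceq\Sigma\preceq CI$. Put

$$\mathcal L\psi=-g^{\mathrm T}\nabla\psi+\frac\tau2\operatorname{tr}(\Sigma\nabla^2\psi).$$

Let $|\psi|_k$ be the largest supremum norm on $\Omega^+$ of the derivatives of $\psi$ of orders $0,\dots,k$.

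**Lemma 1** *Suppose that $\psi$ has a Lipschitz Hessian and $\psi\circ\Pi\le\psi$ on $\Omega^+$. Then*
$$\mathrm E[\psi(x_{n+1})\mid x_n]\le\psi(x_n)+a\big\{\mathcal L\psi(x_n)+C\tau\big(c^2|\psi|_2+\tau c|\psi|_3\big)\big\}.$$

Our test functions depend on $n$. Treating $n$ as real, we write $\dot\psi=n\,\partial\psi/\partial n$. We pass from $\psi_n(x_{n+1})$ to $\psi_{n+1}(x_{n+1})$ by bounding $\dot\psi$ and using

$$1/n\le Ca,\qquad \mathrm E\|x_{n+1}-x_n\|\le C\tau c. \tag{4}$$

A subscript that is a length denotes Gaussian smoothing. For instance, $f_r(x)=\mathrm Ef(x+rZ)$ with $Z\sim N(0,I)$, so that $\partial_rf_r=r\Delta f_r$. Smoothing is used only in the analysis. When $c\le\ell$, set $\Lambda=1$ and $\bar f=f_{2c}$ if $j=1$, and set

$$\Lambda=1+\log\frac1b,\qquad \bar f=\frac1\Lambda\Big(f_{2c}+\int_c^\ell f_{2r}\frac{dr}r\Big)\qquad\text{if }j=2.$$

In both cases $\bar f$ is an average of the convex functions $f_{2r}$ with $c\le r\le\ell$.

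**Lemma 2**

*(a) For $0<r\le2$, the function $f_r$ is $B$-strongly convex and nondecreasing in $r$. Moreover,*
$$0\le f_r-f\le Cr^{1+\nu},\qquad\|\nabla f_r-\nabla f\|\le Cr^\nu,\qquad\|\nabla^kf_r\|\le Cr^{1+\nu-k}\quad(2\le k\le6).$$

*(b) If $c\le\ell\le1$, the error $\omega=g-\nabla f_c$ satisfies $\|\omega\|\le Cs$ and $\|\omega(x)\|\le Cc\,\Delta f_{2c}(x)$.*

*(c) If also $j=2$, there is a smooth vector field $\chi$ with*
$$\|\Delta\chi+\omega\|\le Csb^2,\qquad \|\nabla\chi(x)\|\le C\Lambda c^2\Delta\bar f(x),\qquad\|\dot\chi\|\le Cs\ell^2,$$
$$\|\chi\|\le C\Lambda sc^2,\qquad\|\nabla\chi\|\le Csc,\qquad\|\nabla^2\chi\|\le Cs,\qquad\|\nabla^3\chi\|\le C\Lambda s/c.$$

**Theorem 1** *Let Assumptions 1–4 hold, and run Algorithm 1 with a tuning (1) in which $\gamma>1/(4B)$. Then, for all $n,T\ge1$,*
$$\mathrm E\|x_n-x^*\|^2\le Cn^{-\kappa}\log^{2j-2}(n+1),\qquad R(T)\le CT^{1-\kappa}\log^{2j-2}(T+1).$$

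*Proof.* Let $\varepsilon_n=n^{-\kappa}\log^{2j-2}(n+1)$. Fix $\epsilon\in(0,1/2)$ so small that $\mu=(2-2\epsilon)B$ satisfies $\mu\gamma>1/2$. We construct functions $W_n\ge\|x\|^2$ for which $V_n=\mathrm EW_n(x_n)$ satisfies, for all large $n$,

$$V_{n+1}\le(1-\mu a_n)V_n-\epsilon a_n\mathrm Ef(x_n)+Ca_n\varepsilon_n. \tag{5}$$

If $b\not\to0$, take $W=\|x\|^2$. Then $c^\nu\le C\eta$ and
$$\mathcal LW\le-2f-B\|x\|^2+C\eta\|x\|+C\tau.$$
Lemma 1, Young's inequality and $2f\ge B\|x\|^2$ give (5).

From now on let $b\to0$ and $c\le\ell\le1$. Put
$$\bar\eta=\Lambda sb^j\le Csb,\qquad \Gamma=(\ell/s)\Delta\bar f\ge0.$$
Bounds on functions and their derivatives below hold on $\Omega^+$. Bounds involving $\mathcal L$ hold on $\Omega$.

*Step 1: Weights.* For $K\ge1$ let $\tilde x=x\,(1+\|x\|^2/(Ks)^2)^{-1/2}$. Since $\|x-\tilde x\|\le\|x\|^2/(Ks)$ and $\|\omega\|\le Cs$, we can fix $K$ so that $2|\omega^{\mathrm T}(x-\tilde x)|\le\epsilon f$. Lemma 2(a) gives $x^{\mathrm T}\nabla f_c\ge f+\frac B2\|x\|^2-C\tau$. Therefore

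$$\mathcal L\|x\|^2\le-(2-\epsilon)f-B\|x\|^2-2\tilde x^{\mathrm T}\omega+C\tau. \tag{6}$$

With $\varphi(t)=(t^{-1}+(Ks)^{-2})^{-1/2}$, define
$$J=f_\ell+\tau,\qquad \rho=\varphi(J),\qquad M=\big(1+\|\nabla f_\ell\|^2/s^2\big)^{1/2}.$$
We have $f+\tau\le J\le f+C\tau$, and $\rho$ is within a factor $\sqrt2$ of $\min(\sqrt J,Ks)$. Expanding the nonnegative function $f_\ell$ along a descent step of length $\ell$ gives $\ell\|\nabla f_\ell\|\le CJ$. Also, $\|g-\nabla f_\ell\|\le Cs$. It follows that

$$\ell+\|\tilde x\|\le C\rho,\qquad\rho M\le C,\qquad \tau M\le CJ,\qquad\|g\|\le CsM. \tag{7}$$

Since $|t^k\varphi^{(k)}(t)|\le C\varphi(t)$, the chain rule and Lemma 2(a) give, for $k\le3$,

$$\|\nabla^k\rho\|\le C\ell^{-k}\rho,\qquad\|\nabla^kM\|\le C\ell^{-k}M,\qquad|\dot\rho|\le C\rho,\qquad|\dot M|\le CM. \tag{8}$$

We shall add three corrections to $\|x\|^2$. Each correction $P$ will satisfy

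$$P\ge-C\tau,\quad |P|+|\dot P|\le C(bf+\tau),\quad\|\nabla P\|\le Cb,\quad\|\nabla^2P\|\le\frac C\ell,\quad\|\nabla^3P\|\le\frac{C\Lambda}{\ell c}. \tag{9}$$

*Step 2: Bounding the bias by curvature.* We find $P_0$ with

$$-2\tilde x^{\mathrm T}\omega+\mathcal LP_0\le C\bar\eta\rho M(1+\Gamma)+C\tau. \tag{10}$$

If $j=1$, Lemma 2(b) says that $\|\omega\|\le C\bar\eta\Gamma$, so $P_0=0$ works.

If $j=2$, extend $v$ to $\mathbb R^d$ by composing it with the projection onto $\Omega^+$. Set
$$Y=-8\tilde x/v_\ell,\qquad P_0=\tau^{-1}Y^{\mathrm T}\chi.$$
Since $v$ is Lipschitz and bounded below, $\Sigma=\frac12v_\ell I+O(\ell)$ and $\|Y\|+\|\dot Y\|\le C\rho\le Cs$. For the same reason, $\|\nabla^kY\|\le C\ell^{1-k}$ for $k=1,2,3$.

The product rule, Lemma 2(c) and $\Lambda b\le1$ give (9). They also give
$$\frac\tau2\operatorname{tr}(\Sigma\nabla^2P_0)=\frac{v_\ell}4Y^{\mathrm T}\Delta\chi+O(\tau)=2\tilde x^{\mathrm T}\omega+O(\bar\eta\rho+\tau)$$
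and
$$\|\nabla P_0\|\le C\tau^{-1}\Lambda c^2(\rho\,\Delta\bar f+s)\le C(\bar\eta/s)\,\rho\,(\Gamma+1).$$
Since $\|g\|\le CsM$, (10) follows.

*Step 3: Using the noise to cancel the curvature.* Let $S=f_{2\ell}-\bar f$. By Lemma 2(a),
$$0\le S\le C\tau,\qquad|\dot S|\le C\tau,\qquad\|\nabla^kS\|\le Csc^{1-k}\quad(k=1,2,3).$$
Set $P_1=\bar\eta s^{-2}\rho MS$. Then (7) and (8) give (9), together with
$$\|\nabla P_1\|\le C\bar\eta\rho M/s,\qquad\nabla^2P_1=-\bar\eta s^{-2}\rho M\big(\nabla^2\bar f+O(s/\ell)\big).$$
Because $\nabla^2\bar f\succeq0$ and $\Sigma\succeq\frac{\sigma^2}2I$,

$$\mathcal LP_1\le-\frac{\sigma^2}4\bar\eta\rho M\Gamma+C\bar\eta\rho M^2. \tag{11}$$

*Step 4: Using descent to cancel $M^2$.* Set $P_2=\bar\eta s^{-2}\int_0^J\varphi(t)\,dt\ge0$, so that $\nabla P_2=\bar\eta s^{-2}\rho\nabla f_\ell$. We have
$$P_2+|\dot P_2|\le CbJ,\qquad\|\nabla^kP_2\|\le C\bar\eta s^{-1}\rho M\ell^{1-k}\quad(k=1,2,3),$$
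which gives (9). Since $g^{\mathrm T}\nabla f_\ell\ge s^2(M^2-CM)$,

$$\mathcal LP_2\le\bar\eta\rho(CM-M^2)\le\bar\eta\rho\,(C-M^2/2). \tag{12}$$

*Step 5: The recursion.* Let
$$W=\|x\|^2+P_0+K_1P_1+K_2P_2+K_3\tau.$$
Choose $K_1$, then $K_2$, then $K_3$ large enough. By (6) and (9)–(12), $W\ge\|x\|^2$ and
$$\mathcal LW\le-(2-\epsilon)f-B\|x\|^2+C\bar\eta\rho+C\tau.$$
Here $C\bar\eta\rho\le\frac\epsilon2f+C(\tau+\bar\eta^2)$, because $\rho^2\le J$.

Let $\Omega$ contain the ball of radius $r_0$ about $0$. The projection inequality gives $(x-\Pi x)^{\mathrm T}\Pi x\ge r_0\|x-\Pi x\|$, and hence
$$\|x\|^2\ge\|\Pi x\|^2+2r_0\|x-\Pi x\|.$$
The corrections are $O(b)$-Lipschitz, so $W\circ\Pi\le W$ on $\Omega^+$ for large $n$.

Lemma 1 therefore applies, and by (9) its error term is at most $C\Lambda\tau$. Using (4) and $\Lambda\tau+\bar\eta^2\le C\varepsilon_n$, we obtain for large $n$
$$V_{n+1}\le V_n-a\,\mathrm E\big[(2-2\epsilon)f(x_n)+B\|x_n\|^2\big]+Ca\varepsilon_n.$$
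The bracket is at least $2\epsilon f+\mu\|x\|^2$, which by (9) is at least $\epsilon f+\mu W-C\tau$ for large $n$. This proves (5).

*Step 6: Solving the recursion.* We use the induction familiar from Chung (1954) and Hong et al. (2020). Since $\kappa<1/2$,
$$\varepsilon_{n+1}\ge(1-\kappa/n)\varepsilon_n\ge\big(1-a_n/(2\gamma)\big)\varepsilon_n.$$
As $\mu>1/(2\gamma)$, inequality (5) propagates the bound $V_n\le C_0\varepsilon_n$ once $C_0$ is large enough. This proves the first claim.

Next divide (5) by $a_n$ and sum by parts, using $0\le1/a_n-1/a_{n-1}\le1/\gamma$. This gives
$$\sum_{n\le N}\mathrm Ef(x_n)\le C\sum_{n\le N}\varepsilon_n.$$
Finally, Assumption 3 gives $f(x+ce_i)+f(x-ce_i)\le2f(x)+Cc^{1+\nu}$. Since $f\ge0$ and $c^{1+\nu}\le C(\tau+\eta^2)$, the regret bound follows. ∎

> *Remark 1* The condition $\gamma>1/(4B)$ is the lower restriction on the step size in Hong et al. (2020). The lower bound on the variance has no counterpart there. It enters in (11), where noise helps the algorithm, and our constants deteriorate as $\sigma\to0$.

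## 3 | A MATCHING LOWER BOUND

One oblique, asymmetric ridge through the optimum makes the exponent in Theorem 1 tight. Let $d\ge2$ and

$$f(x)=f^0(x)+\phi\big(w^{\mathrm T}(x-x^*)\big),\qquad\phi(y)=\lambda_+(y^+)^{1+\nu}+\lambda_-(y^-)^{1+\nu}. \tag{13}$$

Here $f^0$ is any strongly convex function with Lipschitz gradient and minimizer $x^*$. The numbers $\lambda_+\ne\lambda_-$ are positive, and $w=(w_1,w_2,0,\dots,0)$ has $w_1w_2\ne0$ and $|w_1|\ne|w_2|$. Such an $f$ satisfies Assumptions 2 and 3.

**Theorem 2** *Let $f$ be as in (13), let Assumptions 1 and 4 hold, and use any tuning (1) and any starting point. If $j=2$, $\nu>0$ and $\alpha=(3+\nu)\beta$ all hold, assume also that $v(x^*)$ exceeds a constant depending on $\phi$, $w$ and the tuning. Then $R(T)\ge T^{1-\kappa}/C$ for all large $T$.*

*Proof.* Let $A_N=N^{-1}\sum_{n=N}^{3N}\mathrm Ef(x_n)$. Iteration $n$ lasts at most $2d$ periods. Its regret is at least $\mathrm Ef(x_n)$, by convexity in the case $j=2$. It therefore suffices to prove that $\tau_N+\eta_N^2\le CA_N$ for large $N$.

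*Step 1: Averaging.* Suppose that $\mathrm E\psi_{n+1}(x_{n+1})\le\mathrm E\psi_n(x_n)-a_nr_n$ for large $n$. The weights $t_n=\min(n-N,3N-n)/N^2$, for $N\le n\le3N$, sum to one and vanish at both ends. They satisfy $|t_n/a_n-t_{n-1}/a_{n-1}|\le C/N$. Summation by parts gives

$$\sum_{n=N}^{3N}t_nr_n\le\frac CN\sum_{n=N}^{3N}\mathrm E|\psi_n(x_n)|. \tag{14}$$

We multiply every test function below by a fixed smooth cutoff that equals one near $0$ and is supported in the interior of $\Omega$. Then $\psi\circ\Pi=\psi$, so Lemma 1 applies. Our test functions have $|\psi|_1+\tau|\psi|_2\le C$, so the cutoff changes $\mathcal L\psi$ by $O(\|x\|^2)$.

Put $y=w^{\mathrm T}x$ and $z=x^{(1)}/w_1-x^{(2)}/w_2$, where superscripts denote coordinates. For $i=1,2$, let $m_i(u;b)$ be the slope of the chord of $\phi$ between $u$ and $u+bw_i$ if $j=1$, and between $u-bw_i$ and $u+bw_i$ if $j=2$. Define
$$h=w_1^2m_1+w_2^2m_2,\qquad m=m_1-m_2.$$
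By homogeneity of $\phi$ and Assumption 1, the following hold with errors $O(\|x\|+c)$:

$$g^{\mathrm T}w\simeq s\,h(y/\ell;b),\qquad g^{\mathrm T}\nabla z\simeq s\,m(y/\ell;b),\qquad\tfrac12w^{\mathrm T}\Sigma w\simeq D. \tag{15}$$

Here $D$ is a positive multiple of $v(0)$. We are free to replace $(z,m)$ by $(-z,-m)$.

*Step 2: The case $b\to\infty$.* By homogeneity, (15) remains true with $(\ell,s,b)$ replaced by $(c,c^\nu,1)$. The function $h(\cdot;1)$ is continuous and nondecreasing, and has a unique zero $u_0$.

If $m(u_0;1)$ vanished, both chords would be horizontal. A horizontal chord of $\phi$ has endpoints $-t\lambda_-^{-1/(1+\nu)}$ and $t\lambda_+^{-1/(1+\nu)}$ for some $t>0$. It is thus determined by either endpoint, and also by its midpoint. This contradicts $|w_1|\ne|w_2|$, so we may assume that $m(u_0;1)>0$.

Since $m(\cdot;1)$ is bounded and continuous, a large multiple $\vartheta$ of $\tanh(u-u_0)$ satisfies $m+h\vartheta\ge1/C$ on $\mathbb R$. For $\psi=z+\int_0^y\vartheta(t/c)\,dt$ we obtain
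$$\mathcal L\psi\le-c^\nu/C+C(\|x\|+c+\tau/c).$$
Moreover, $|\psi|+|\dot\psi|\le C\|x\|$, $|\psi|_2\le C/c$ and $|\psi|_3\le C/c^2$.

Here $c+\tau/c=o(c^\nu)$. Lemma 1, (4), (14) and the Cauchy-Schwarz inequality give $\eta_N=c_N^\nu\le C\sqrt{A_N}$. Since $\tau\le C\eta^2$, this case is complete. Henceforth $b$ is constant or tends to zero, so $c\le C\ell$.

*Step 3: The cost of the scatter.* For $\psi=-y^2$,
$$\mathcal L\psi\le C|y|\big(|y|^\nu+s+\|x\|\big)-\tfrac12\sigma^2\|w\|^2\tau.$$
For every $\epsilon>0$ we have $|y|s\le\epsilon\tau+\epsilon^{-\nu}|y|^{1+\nu}$. Hence $\mathcal L\psi\le Cf-\tau/C$. The error in Lemma 1 is $o(\tau)$ and $|\psi|\le Cf$, so (14) yields

$$\tau_N\le CA_N. \tag{16}$$

*Step 4: The averaged bias.* Define
$$\pi(u)=\exp\Big(-\frac1D\int_0^uh(t;b)\,dt\Big),\qquad\bar m=\frac{\int m\pi}{\int\pi}.$$
Fix $U\ge2\sup_nb_n\max_i|w_i|$. Uniformly in $n$, the nondecreasing function $h$ is bounded on $[-U,U]$, and $\pm h(\pm U)\ge1/C$. Thus $\pi\ge1/C$ on $[-U,U]$, and

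$$\pi(t)/\pi(u)\le Ce^{-|t-u|/C}\qquad\text{if }0\le u\le t\text{ or }t\le u\le0. \tag{17}$$

We claim that, for large $n$, $\bar m$ has a fixed sign and $|\bar m|\ge b^j/C$.

Let $j=1$, and say $w_1>w_2$. Convexity gives $m\ge0$. The function $H(t)=\phi(U+t)-\phi(-U+t)$ has $H'\ge1/C$ on $[-U/2,U/2]$. Therefore
$$\int_{-U}^Um=\int_0^1\big[H(tbw_1)-H(tbw_2)\big]dt\ge b/C,$$
which proves the claim.

Let $j=2$ and $\nu=0$. Then
$$m_i(u)=\frac{\lambda_+-\lambda_-}2+\frac{\lambda_++\lambda_-}2\max\Big\{-1,\min\Big(1,\frac u{b|w_i|}\Big)\Big\}.$$
So $m$ is a fixed, nonzero, odd function of $u/b$. It is supported in $[-U,U]$ and has one sign for $u>0$. Also,
$$\pi(u)/\pi(-u)=\exp\big(-(\lambda_+-\lambda_-)\|w\|^2u/D\big).$$
Pairing $u$ with $-u$ shows that $\int m\pi$ has a fixed sign and that
$$\Big|\int m\pi\Big|\ge\frac1C\int_0^Uu|m(u)|\,du\ge\frac{b^2}C.$$

Let $j=2$ and $\nu>0$. Now $\phi''$ is locally integrable. With $r=b|w_i|$, Taylor's formula gives
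$$m_i(u)-\phi'(u)=\frac d{du}\int_{-r}^r\phi''(u+t)\frac{(r-|t|)^2}{4r}\,dt,$$
and the kernel has mass $r^2/6$. Integrate against $\pi$ by parts, using $\pi'=-h\pi/D$. As $b\to0$, $h\to\|w\|^2\phi'$ uniformly. Dominated convergence, justified by (17), gives
$$b^{-2}\int m\pi\ \longrightarrow\ \frac{(w_1^2-w_2^2)\|w\|^2}{6D}\int\phi''\phi'e^{-\|w\|^2\phi/D}.$$
The last integral is a positive multiple of $\lambda_+^{2/(1+\nu)}-\lambda_-^{2/(1+\nu)}\ne0$. This proves the claim when $b\to0$.

If $b$ is constant, we are in the exceptional case of the theorem. Rescaling $u$ replaces $(b,D)$ by $(bD^{-1/(1+\nu)},1)$, so the same limit shows that $\bar m\ne0$ when $v(0)$ is large.

In all cases we may now assume that $s\bar m\ge\eta/C$.

*Step 5: The cost of the bias.* Let
$$\vartheta(u)=\frac1{D\pi(u)}\int_{-\infty}^u(m-\bar m)\pi=-\frac1{D\pi(u)}\int_u^\infty(m-\bar m)\pi.$$
This function solves

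$$m+h\vartheta-D\vartheta'=\bar m. \tag{18}$$

The quantities $m$, $b\,\partial_bm_i$ and $b\,\partial_um_i$ are $O(b^\nu)$. By (17), $\vartheta$ and $b\,\partial_b\vartheta$ are bounded. For $|u|\ge U$, monotonicity of $h$ gives $|\vartheta(u)|\le C/|h(u)|$. Equation (18) then gives $|\vartheta'|\le C$ and $|\vartheta''|\le C(1/b+|h|)$. On $\Omega^+$ we have $|h(y/\ell)|\le C/s$.

Consequently, $\psi=z+\ell\int_0^{y/\ell}\vartheta$ satisfies
$$|\psi|+|\dot\psi|\le C\|x\|,\qquad|\psi|_2\le C/\ell,\qquad|\psi|_3\le C/(\tau c).$$
By (15) and (18), $\mathcal L\psi\le-s\bar m+C(\|x\|+c)$. Lemma 1, (4) and (14) yield
$$\eta_N\le C\big(\sqrt{A_N}+c_N+\tau_N\big).$$
Since $c+\tau\le C\sqrt\tau$, (16) completes the proof. ∎

Combining the two theorems with (3) answers the questions of Section 1.

**Corollary 1** *Let $d\ge2$ and $0\le\nu<1$. With the tuning (3) and $\gamma>1/(4B)$, every problem satisfying Assumptions 1–4 has*
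$$R(T)=O\big(T^{(3-\nu)/4}\big)\quad(j=1),\qquad R(T)=O\big(T^{(5-\nu)/(7+\nu)}\log^2T\big)\quad(j=2).$$
*For neither scheme does any tuning (1) attain a smaller exponent on all such problems.*

> *Remark 2* The two exponents differ by $(1-\nu)^2/(28+4\nu)$, and the forward exponent lies below $1/(1+\nu)$ by $(1-\nu)^2/(4+4\nu)$. Both gaps close only at $\nu=1$, which is the setting of Hong et al. (2020).

## 4 | MULTI-PRODUCT DYNAMIC PRICING

A firm posts prices $p$ and observes the demands $D_1(p),\dots,D_d(p)$. The KW pricing policy is Algorithm 1 applied to $F=-\sum_ip_iD_i(p)$. Theorem 1 applies whenever this $F$ satisfies Assumptions 1–4. The demands themselves need not be continuous.

Consider a good sold singly at price $p_1$ and in a double pack at price $p_2$. Each size has loyal customers with linear demand. A further unit mass of customers needs two units and buys them the cheaper way:
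$$D_1(p)=2-p_1+2\cdot\mathbf 1\{2p_1<p_2\}+\epsilon_1,\qquad D_2(p)=4-p_2+\mathbf 1\{2p_1\ge p_2\}+\epsilon_2.$$
The shocks are independent $N(0,\sigma_0^2)$ variables with $\sigma_0>0$. Let $\Omega=[\frac12,\frac32]\times[1,3]$ and $\delta\le\frac12$, so that all tested prices and mean demands are nonnegative.

**Theorem 3** *In this market, from any starting price:*

1. *The tuning $\alpha=1$, $\beta=1/4$, which is optimal for smooth revenue, has regret of order $T$ with either scheme.*
2. *With forward differences, every tuning (1) has $R(T)\ge T^{3/4}/C$ for large $T$. The tuning $\alpha=1$, $\beta=3/8$, $\gamma>1/8$ has $R(T)=O(T^{3/4})$.*
3. *With central differences, every tuning (1) has $R(T)\ge T^{5/7}/C$ for large $T$. The tuning $\alpha=1$, $\beta=5/14$, $\gamma>1/8$ has $R(T)=O(T^{5/7}\log^2T)$.*

*Proof.* With $y=2p_1-p_2$ and $p^*=(1.2,2.4)$, the expected revenue is
$$p_1(2-p_1)+p_2(4-p_2)+\min(2p_1,p_2)=7.2-\|p-p^*\|^2-\tfrac15y^+-\tfrac45y^-.$$
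Its negative has the form (13) with $\nu=0$, $B=2$ and $w=(2,-1)$. The revenue is Gaussian with variance $\sigma_0^2\|p\|^2$, so Assumption 1 holds. Theorems 1 and 2 apply with $\kappa=\min\{\alpha-2\beta,\,2j(3\beta-\alpha)^+\}$. ∎

In this market, a firm that tests both a price cut and a price rise for each product obtains polynomially smaller regret than one that tests only a rise, however the latter chooses its tuning in (1).

## 5 | CONCLUSIONS

The worst-case regret exponent of the KWSA algorithm is $1-\kappa$, with $\kappa$ given by (2), for every Hölder exponent below one, both difference schemes, and every tuning (1) with $\gamma>1/(4B)$. The regret is governed by the bias averaged over the scatter of the iterates. This makes the algorithm faster than the bias-variance analysis indicates, and makes central differences strictly better than forward ones.

Three questions remain. First, we do not know whether the factor $\log^2T$ for central differences can be removed. Second, we have not tracked how the constants depend on $d$ and $\sigma$. Third, the best width depends on $\nu$, and it would be useful to choose it from the data.

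## APPENDIX: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** For $x\in\Omega$ and every $z\in\mathbb R^d$,
$$\psi(\Pi(x+z))\le\psi(x)+z^{\mathrm T}\nabla\psi(x)+\tfrac12z^{\mathrm T}\nabla^2\psi(x)z+C|\psi|_3\|z\|^3.$$
For $\|z\|\le\delta$ this follows from $\psi\circ\Pi\le\psi$ and Taylor's formula. For $\|z\|>\delta$ the last term dominates the others when $C$ is large.

Take $z=-aG_n$. Its conditional mean is $-ag$, and its second moment matrix is $a\tau(\Sigma+c^2gg^{\mathrm T})$, where $g$ is bounded on $\Omega$. Its third absolute moment is at most $Ca^3/c^3=Ca\tau^2c$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.** Fix $x$ and let
$$q(x')=f(x')-f(x)-\nabla f(x)^{\mathrm T}(x'-x).$$
Then $q$ is convex, $q(x)=0$, and $0\le q(x')\le L(\|x'-x\|^{1+\nu}+\|x'-x\|^2)$. The difference $f_r-q_r$ is the same affine function for all $r$.

(a) Strong convexity is preserved by averaging, and $\partial_rf_r=r\Delta f_r\ge0$. Differentiating the Gaussian kernel gives $\|\nabla^kq_r(x)\|\le Cr^{1+\nu-k}$ for $0\le k\le6$. These are the stated bounds.

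(b) The bound $\|\omega\|\le Cc^\nu\le Cs$ follows from (a). By convexity, $q(x+rZ)\le rZ^{\mathrm T}\nabla q(x+rZ)$. Gaussian integration by parts therefore gives $q_r(x)\le r^2\Delta f_r(x)$.

Let $r\le t\le\sqrt2r$, $\|x'-x\|\le2r$ and $0\le k\le4$. The $k$th derivatives of the $N(x',t^2I)$ density are bounded by $Cr^{-k}$ times the $N(x,4r^2I)$ density. Since $q\ge0$,

$$\|\nabla^kq_t(x')\|\le Cr^{-k}q_{2r}(x)\le Cr^{2-k}\Delta f_{2r}(x). \tag{A1}$$

Replacing $f$ by $q$ does not change $\omega$, and $0\le q\le q_c$. The second bound of (b) is thus a consequence of (A1) with $r=t=c$ and $k=0,1$.

(c) Define
$$\chi=\int_{b^2c}^\ell r\,\omega_r\,dr,\qquad\text{so that}\qquad\Delta\chi=\omega_\ell-\omega_{b^2c}.$$
Let $\mathsf D$ be the central difference operator of width $c$. Then $\omega_r=\mathsf Df_r-\nabla f_{\sqrt{r^2+c^2}}$.

First let $c\le r\le\ell$. Taylor's formula and $\partial_tf_t=t\Delta f_t$ give
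$$\|\nabla^k\omega_r(x)\|\le Cc^2\sup\big\{\|\nabla^{k+3}f_t(x')\|:\ \|x'-x\|\le c,\ r\le t\le\sqrt2r\big\}.$$
By (a) and (A1),

$$\|\nabla^k\omega_r\|\le Csc^2r^{-2-k}\quad(0\le k\le3),\qquad\|\nabla\omega_r(x)\|\le Cc^2r^{-2}\Delta f_{2r}(x). \tag{A2}$$

Next let $r\le c$. By Assumption 3 and (a), $\omega$ is $(Cs/c)$-Lipschitz. Hence

$$\|\omega_r\|\le Cs,\qquad\|\omega_r-\omega\|\le Csr/c,\qquad\|\nabla^k\omega_r\|\le Csc^{-1}r^{1-k}\quad(1\le k\le3). \tag{A3}$$

On the ball of radius $2c$ about $x$, (A1) gives $0\le q_r\le q_c\le Cc^2\Delta f_{2c}(x)$. Since $q_r$ is convex, $\|\nabla q_r\|\le Cc\,\Delta f_{2c}(x)$ on the ball of radius $c$. This bounds $\nabla\mathsf Dq_r(x)$, while (A1) bounds $\nabla^2q_{\sqrt{r^2+c^2}}(x)$. Together they give

$$\|\nabla\omega_r(x)\|\le C\Delta f_{2c}(x). \tag{A4}$$

The bound on $\Delta\chi+\omega$ follows from (A2) at $r=\ell$ and (A3) at $r=b^2c$. Integrating (A2)–(A4) against $r\,dr$ gives the bounds on $\chi$ and its spatial derivatives.

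Finally, $\|c\,\partial_cg\|\le Cs$ by Assumption 3, and $\|c\,\partial_c\nabla f_c\|=c^2\|\nabla\Delta f_c\|\le Cs$ by (a). Thus $\|\dot\omega\|\le Cs$. Differentiating the integral that defines $\chi$, including its limits, gives $\|\dot\chi\|\le Cs\ell^2$. ∎
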